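# Weight Decay Is the Only Edgewise Penalty That Identifies Every Equal-Variance Linear Gaussian DAG without a DAG Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Gaussian model with equal noise variances is identifiable among Directed Acyclic Graphs (DAGs), but cyclic graphs may have the same likelihood. The GOLEM method breaks this tie with an $\ell_1$ penalty and a soft DAG penalty, and for two variables either one suffices. We determine how far the DAG penalty can be dispensed with. Among all penalties $\sum_{i\ne j}\rho(B_{ij})$ with a fixed function $\rho$, only the quadratic ones, i.e., weight decay, identify every equal-variance DAG. The $\ell_1$ penalty identifies all weightings of a DAG if and only if every node has at most one child, so it already fails on three variables. We then show that, with suitably tuned weight decay as the only penalty, every global minimizer of the score approaches the ground truth. For fixed dimension and bounded weights, the uniform rate is $n^{-1/4}$, which no estimator can improve. Finally, we construct well-conditioned DAGs on $d$ nodes for which no penalty depending only on the multiset of absolute weights separates the ground truth from a distant cyclic graph by more than $2^{-2^{d/2}}$ in population score.

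## 1 Introduction

Continuous optimization has become a common way to learn a DAG from observational data. NOTEARS [17] minimizes least squares subject to a smooth acyclicity constraint. Ng, Ghassami, and Zhang [14] replaced least squares with the Gaussian likelihood of a possibly cyclic model, and argued that soft sparsity and DAG penalties are then enough. Their method is called GOLEM.

The next step would be to drop the DAG penalty altogether. For equal noise variances, Proposition 1(b) of [14] shows that the $\ell_1$ penalty alone selects the true DAG on two variables. Their experiments suggest that this persists in higher dimensions [14, Section 5.1]. They also state the belief that either a sparsity or a DAG constraint is necessary [14, Section 3.2].

We show that sparsity is in general insufficient, and that neither constraint is necessary. Throughout, the ground truth is a linear Gaussian DAG model with equal noise variances. Our contributions are:

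- We prove that a fixed edgewise penalty identifies every DAG, in every dimension, if and only if it is a positive multiple of the squared Frobenius norm. No regularity is assumed, so this rules out $\ell_0$, $\ell_1$, MCP, SCAD, and the elastic net.
- We characterize the graphs on which $\ell_1$ succeeds for all weights. This shows that the bivariate result of [14] does not extend to any larger dimension.
- We give a finite sample guarantee for global minimizers of the likelihood score with weight decay, without faithfulness. Its uniform rate in the sample size is optimal.
- We construct an example in which every symmetric penalty gives the ground truth at most a doubly exponentially small advantage over a distant cyclic graph. On this example, the DAG penalty gives a constant advantage.

Section 2 describes the setting and earlier work. Section 3 studies the asymptotic role of the penalty, Section 4 treats finite samples, and Section 5 bounds the margin. Proofs are in the appendices.

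## 2 Background

### 2.1 Linear DAG Model

Let $X=B_0^\top X+N$ with $N\sim\mathcal N(0,\sigma^2I_d)$ and $d\ge2$. A nonzero entry $(B_0)_{ij}$ represents the edge $i\to j$. The graph of $B_0$ is a DAG, and $\sigma^2$ is unknown. We observe $n$ i.i.d. samples, with second moment matrix $\hat\Sigma$.

A candidate is any matrix $B$ with zero diagonal, cyclic or not. We write $W=I-B$, $W_0=I-B_0$, and $M_0=W_0W_0^\top$, so the covariance of $X$ is $\Sigma=\sigma^2M_0^{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The norms $\|\cdot\|_1$, $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ are entrywise.

### 2.2 The GOLEM Method

Up to a constant, the equal-variance likelihood objective of [14] is

$$\mathcal L(B;\hat\Sigma)=\frac d2\log\operatorname{tr}(W^\top\hat\Sigma W)-\log|\det W|.$$

GOLEM-EV adds $\lambda_1\|B\|_1+\lambda_2h(B)$, where $h(B)=\operatorname{tr}(e^{B\circ B})-d$. The objective $\mathcal L$ depends only on $WW^\top$ up to scale. On every data set, it is therefore constant on

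$$\mathcal C(B_0)=\{B:\ \operatorname{diag}B=0,\ WW^\top=cM_0\text{ for some }c>0\}.$$

Each member of this class generates the true distribution with noise variance $c\sigma^2$. Only the penalty can choose among them.

### 2.3 Earlier Results

Among DAGs, the equal-variance model is identifiable [15]. It minimizes the total residual variance [1, 12] and can be recovered by removing sources or sinks one at a time [2, 9]. With cycles allowed, equal variances do not give identifiability in general [10]. Drton, Hollering, and Wu [6] give graphical conditions under which two simple graphs are generically distinguishable. Orthogonal transformations were used to describe equivalent cyclic models in [8], and sparse representatives of equal-variance classes are sought for time series in [16].

The closest negative result is that of Jin et al. [11], who show that $\ell_1$ is inconsistent with *unequal* variances. Their competitors are other DAGs with the same distribution, which do not exist in our setting. Deng et al. [4] prove consistency for concave penalties under a hard DAG constraint. Ridge regression has also been used to learn equal-variance DAGs [13]. Here the ridge penalty acts on the full likelihood, including its log-determinant, and takes the place of the DAG constraint.

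## 3 Asymptotic Role of the Penalty

**Definition 1.** A penalty $R$ *identifies* $B_0$ if $B_0$ is the unique minimizer of $R$ on $\mathcal C(B_0)$. It *misidentifies* $B_0$ if $R(B)<R(B_0)$ for some $B\in\mathcal C(B_0)$.

Our starting point extends the sink removal argument of [2, 9] to cyclic competitors.

**Lemma 1.** *If $B\in\mathcal C(B_0)$ and $B\ne B_0$, then $c>1$, the graph of $B$ is cyclic, and every row of $B$ has strictly larger Euclidean norm than the same row of $B_0$.*

### 3.1 General Edgewise Penalties

For any function $\rho:\mathbb R\to\mathbb R$ with $\rho(0)=0$, let $R_\rho(B)=\sum_{i\ne j}\rho(B_{ij})$. The same $\rho$ is used in all dimensions.

**Theorem 1.** *The penalty $R_\rho$ identifies every weighted DAG if and only if $\rho(x)=\alpha x^2$ for some $\alpha>0$. If $\rho$ is not of the form $\alpha x^2$ with $\alpha\ge0$, then $R_\rho$ misidentifies a DAG whose edges all run from sources to sinks. If such a $\rho$ is continuous, this happens on a nonempty open set of weights of a complete bipartite DAG.*

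These counterexamples satisfy the triangle assumption of [14], as their skeletons have no triangles. For $\ell_1$, the proof gives an 8-node DAG with weights $0.5$ and $2$, within the range simulated in [14]. Its $\ell_1$ norm is $20$, while an equivalent cyclic graph has norm $19$.

For $\ell_0$, it gives a DAG with 36 edges and an equivalent cyclic graph with 30. This example uses nongeneric weights, so it does not conflict with the results of [14] under generalized faithfulness.

Misidentification makes the penalized estimator inconsistent.

**Corollary 1.** *Suppose that $\rho$ is lower semicontinuous, $R_\rho$ misidentifies $B_0$, and $n\lambda_n\to\infty$. Then some fixed neighborhood of $B_0$ contains no global minimizer of $\mathcal L(B;\hat\Sigma)+\lambda_nR_\rho(B)$, with probability tending to one.*

This covers fixed positive coefficients, the scaling $n^{-1/2}$, and the BIC scaling $(\log n)/n$.

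### 3.2 The $\ell_1$ Penalty

For the sparsity penalty used by GOLEM, we obtain an exact graphical condition.

**Theorem 2.** *Let $G$ be a DAG. The $\ell_1$ penalty identifies every weighted matrix with graph $G$ if and only if every node of $G$ has at most one child. Otherwise it misidentifies some weighted matrix with graph $G$.*

For an example on the fork $2\leftarrow1\to3$, take

$$W_0=\begin{bmatrix}1&3.25&7.5\\0&1&0\\0&0&1\end{bmatrix},\qquad W=\frac1{48}\begin{bmatrix}48&6.5&433.75\\12&48&19\\8&-21&48\end{bmatrix}.$$

Then $WW^\top=(53/48)^2M_0$ exactly, while $\|B\|_1<10.43$ and $\|B_0\|_1=10.75$. The results of this section are proved in Appendices A–C.

## 4 Weight Decay in the Finite Sample Regime

Theorem 1 leads to the score

$$\mathcal S_\lambda(B)=\mathcal L(B;\hat\Sigma)+\lambda\|B\|_F^2,$$

minimized over all matrices with zero diagonal. Let $r$ be the largest Euclidean norm of a row of $W_0$, and let $m=\|W_0\|_F^2$, so that $d\le m\le dr^2$. Define the normalized empirical noise covariance and its error by

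$$\Gamma=\sigma^{-2}W_0^\top\hat\Sigma W_0,\qquad\delta=\|\Gamma-I\|.$$

**Theorem 3.** *If $\lambda>0$ and $2\delta\le\lambda\le1/(20m^2)$, then $\mathcal S_\lambda$ has a global minimizer, and every global minimizer $\hat B$ satisfies*

$$\|\hat B-B_0\|_{\max}\le6r^2\sqrt{\lambda dm}.$$

The proof, in Appendix D, explains why weight decay acts as a DAG penalty. It forces $I-\hat B$ to be diagonally similar to a correlation matrix. All principal minors of $I-\hat B$ then lie between its determinant and one. The determinant turns out to be close to one, so all these minors are close to one, their value for a DAG.

**Corollary 2.** *Let $t>0$, $u=(\sqrt d+t)/\sqrt n$, and $\lambda=6u$. If $u\le1/(120m^2)$, then with probability at least $1-2e^{-t^2/2}$, every global minimizer satisfies*

$$\|\hat B-B_0\|_{\max}\le15r^2\sqrt{dmu}.$$

This choice of $\lambda$ involves no unknown parameter. If $r$ is bounded and all edge weights have magnitude at least $\beta$, take $t=\sqrt d$. Thresholding at $\beta/2$ then recovers the graph from $O(d^5\beta^{-4})$ samples, with probability at least $1-2e^{-d/2}$.

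The next proposition, proved in Appendix E, limits possible improvements.

**Proposition 1.**

*(a) For every $d\ge2$, $n\ge1$, and estimator $\tilde B$, there is a DAG with $r\le\sqrt2$ for which $\|\tilde B-B_0\|_{\max}\ge n^{-1/4}/2$ with probability at least $1/4$.*

*(b) If $1\le n<d$, then almost surely $\mathcal L(B;\hat\Sigma)+R(B)$ is unbounded below for every locally bounded penalty $R$.*

By (a), for fixed $d$ and bounded weights, even a hard DAG constraint cannot improve the uniform rate in Corollary 2. By (b), this type of score needs at least $d$ samples to have a minimizer. We do not claim that the exponent $5$ is optimal. Methods that search over DAGs can need only $O(\log d)$ samples on sparse, well-conditioned models with weights bounded away from zero [7].

## 5 Margin without the DAG Constraint

We now ask by how much a penalty can prefer the ground truth. Call a penalty *symmetric* if it depends only on the multiset $\{|B_{ij}|:i\ne j\}$. It need not be additive, and it may depend on $d$.

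**Theorem 4.** *For every even $d\ge6$, there are a DAG $B_0$ with $\|W_0\|,\|W_0^{-1}\|\le5$ and a cyclic graph $B$ such that:*

*(a) $B$ and $B_0$ have the same multiset of absolute weights;*

*(b) $\|B-B_0\|_{\max}\ge1/5$ and $h(B)\ge3\cdot10^{-4}$;*

*(c) the distributions $P_{B_0}$ and $P_B$ with unit noise variances satisfy*

$$0\le\mathcal L(B;\Sigma)-\mathcal L(B_0;\Sigma)\le\mathrm{KL}(P_{B_0}\|P_B)\le2^{-2^{d/2}}.$$

The proof is in Appendix F. With any symmetric penalty and any coefficient, the population scores of these graphs differ by at most $2^{-2^{d/2}}$. At $d=20$, this is $2^{-1024}$. The DAG penalty separates the same pair by at least $3\cdot10^{-4}\lambda_2$.

The example also limits what can be tested. By Lemma 1, a DAG is identifiable among all directed graphs when the common noise variance is known. Yet, by Pinsker's inequality, telling these two models apart with error probabilities at most $1/4$ takes at least $2^{2^{d/2}-1}$ samples. This is compatible with Theorem 3, which assumes that the ground truth is acyclic and concerns exact minimizers.

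## 6 Conclusion

For equal-variance linear Gaussian models, weight decay is the only fixed edgewise penalty that identifies every DAG without a DAG constraint. The $\ell_1$ penalty does so for all weights exactly on graphs with at most one child per node. Weight decay attains the optimal uniform rate in the sample size, although the margin of any symmetric penalty can be doubly exponentially small.

Our guarantees concern global minimizers and rely on equal noise variances. The behavior of gradient descent on $\mathcal S_\lambda$ and the optimal dependence on $d$ remain open.

# Appendices

Rescaling the data adds a constant to $\mathcal L$, so we take $\sigma=1$. We repeatedly use $0\le x-1-\log x\le(x-1)^2$ for $x\ge1/2$.

## A Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** Write $W=\sqrt c\,W_0U$ with $U$ orthogonal. Since $W_{ii}=1$,

$$c^{-1/2}=U_{ii}-\sum_j(B_0)_{ij}U_{ji}.\tag{1}$$

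At a sink this gives $c^{-1/2}=U_{ii}\le1$, so $c\ge1$.

Suppose $c=1$, and visit the nodes with children before parents. If row $j$ of $U$ equals $e_j^\top$ for every child $j$ of $i$, then (1) gives $U_{ii}=1$, so row $i$ equals $e_i^\top$. By induction, $U=I$ and $B=B_0$.

Hence $B\ne B_0$ implies $c>1$. Then $|\det W|=c^{d/2}\ne1$, so $B$ is cyclic. The diagonal of $WW^\top=cM_0$ reads $1+\|B_{i\cdot}\|^2=c(1+\|(B_0)_{i\cdot}\|^2)$, which gives the last claim. ∎

**A likelihood bound.** For $M\succ0$, put

$$\ell(M)=\frac d2\log\operatorname{tr}(\hat\Sigma M)-\frac12\log\det M,$$

so that $\mathcal L(B;\hat\Sigma)=\ell(WW^\top)$. Suppose $\delta\le1/2$, and let $\gamma_i$ be the eigenvalues of $\Gamma$. The AM–GM inequality and $\det\hat\Sigma=\det\Gamma$ give $\ell(M)\ge\frac d2\log d+\frac12\log\det\Gamma$. Since $\ell(M_0)=\frac d2\log\operatorname{tr}\Gamma$,

$$\ell(M_0)-\ell(M)\le\frac12\sum_i(\gamma_i-1-\log\gamma_i)\le\frac{d\delta^2}2.\tag{2}$$

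**Proof of Corollary 1.** Choose $B\in\mathcal C(B_0)$ with $R_\rho(B)<R_\rho(B_0)$. By lower semicontinuity, there is $\gamma>0$ such that $R_\rho\ge R_\rho(B)+\gamma$ on a neighborhood of $B_0$. When $\delta\le1/2$, (2) shows that the score of every point in this neighborhood exceeds that of $B$ by at least $\lambda_n\gamma-d\delta^2/2$. As $\delta^2=O_P(1/n)$, this is positive with probability tending to one. ∎

## B Proof of Theorem 1

By Lemma 1, $\alpha\|B\|_F^2$ identifies every DAG when $\alpha>0$. For the converse, we rotate many edges while paying for only a few new ones.

**The construction.** Take $2k$ sources and $2k$ sinks, each grouped into $k$ pairs. Let every source point to every pair of sinks with weights $(x,y)$. Let $V$ be block diagonal, with the block

$$G_s=\begin{bmatrix}1&s\\-s&1\end{bmatrix}$$

on each of the $2k$ pairs. Set $W=W_0V$, so that $B=I-V+B_0V$. The matrix $B_0V$ is supported on source-to-sink entries, so $B$ has zero diagonal. Since $VV^\top=(1+s^2)I$, we have $B\in\mathcal C(B_0)$.

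Write $z=x+\mathrm iy$ and $f(z)=\rho(x)+\rho(y)$. Right multiplication of $(x,y)$ by $G_s$ corresponds to multiplication of $z$ by $1+\mathrm is$. Counting entries gives $R_\rho(B_0)=2k^2f(z)$ and

$$R_\rho(B)-R_\rho(B_0)=2k\big[\rho(s)+\rho(-s)\big]+2k^2\big[f((1+\mathrm is)z)-f(z)\big].\tag{3}$$

The examples in Section 3.1 use $(x,y,s)=(1/2,2,1/4)$, with $k=2$ for $\ell_1$ and $k=3$ for $\ell_0$.

**Radial monotonicity.** Suppose that none of these DAGs is misidentified. Letting $k\to\infty$ in (3) gives $f(z)\le f((1+\mathrm is)z)$ for all complex $z$ and real $s$.

Every complex $\zeta$ with $|\zeta|>1$ is a finite product of factors $1+\mathrm is$. Indeed, let $\theta=\arg\zeta$. For large $q$, the number $(1+\mathrm i\tan(\theta/q))^q$ has argument $\theta$ and modulus below $|\zeta|$. A further factor $(1+\mathrm is)(1-\mathrm is)=1+s^2$ corrects the modulus. Therefore

$$f(z)\le f(w)\quad\text{whenever }0<|z|<|w|.\tag{4}$$

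**Solving the inequality.** This step parallels the classical Herschel–Maxwell argument, in which separability and rotation invariance force a quadratic. Put $g(t)=\rho(\sqrt t)$. For $t>0$ and integers $p\ge1$, we claim that

$$g(v)\le p\,g(t)\le g(v')\quad\text{whenever }0<v<pt<v'.\tag{5}$$

For $p=1$, this is (4). Assume it for $p$, and let $0<v<(p+1)t<v'$. Choose $0<w<pt<w'$ with $v<w+t$ and $w'+t<v'$. By (4) and the induction hypothesis,

$$g(v)\le g(w)+g(t)\le(p+1)g(t)\le g(w')+g(t)\le g(v').$$

This proves (5).

By (5), $pt<p't'$ implies $pg(t)\le p'g(t')$. Letting $p'/p$ decrease to $t/t'$ gives $g(t)/t\le g(t')/t'$ for all $t,t'>0$. Thus $g(t)=\alpha t$, and $\alpha\ge0$ by (4). For $x<0$, (4) gives $\alpha v\le\rho(x)\le\alpha v'$ whenever $0<v<x^2<v'$. Hence $\rho(x)=\alpha x^2$ for all $x$. The case $\alpha=0$ does not identify every DAG, because $B\ne B_0$ when $s\ne0$.

Finally, the same $V$ produces a member of $\mathcal C(B_0)$ for arbitrary source-to-sink weights. If $\rho$ is continuous, a strict inequality $R_\rho(B)<R_\rho(B_0)$ therefore persists on an open set of these weights. ∎

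## C Proof of Theorem 2

Suppose every node has at most one child. For $B\in\mathcal C(B_0)\setminus\{B_0\}$, Lemma 1 gives

$$\|B\|_1\ge\sum_i\|B_{i\cdot}\|>\sum_i\|(B_0)_{i\cdot}\|=\|B_0\|_1.$$

Conversely, let node $p$ have children $u$ and $v$, labeled so that $v\to u$ is absent. We construct $W=W_0V$, where $V$ is block diagonal and $VV^\top=cI$. The condition $W_{ii}=1$ involves only edges within the block of $i$. Edges of $G$ whose weights are not specified below receive weight one.

**Blocks of size two.** Label a pair $(i,j)$ so that $j\to i$ is absent, and let $s=\sqrt{c-1}$. If $i\to j$ is also absent, use the block $G_s$. Otherwise, negate the first row of $G_s$ and give $i\to j$ weight $2/s$. In both cases $W_{ii}=W_{jj}=1$.

**Even $d$.** Partition the nodes into pairs, one of them $(u,v)$, and take $s=5/12$. Give $p\to u$ and $p\to v$ the weights $(\pm5y/12,\,y)$, with the minus sign exactly when $u\to v$ is present. Then $(B_{pu},B_{pv})=(0,169y/144)$, and no other entry of $B$ depends on $y$. As $y\to\infty$,

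$$\|B\|_1-\|B_0\|_1=\Big(\frac{169}{144}-\frac{17}{12}\Big)y+O(1)=-\frac{35}{144}y+O(1).\tag{6}$$

**Odd $d$.** On $(p,u,v)$, use the block

$$\begin{bmatrix}\frac{13}{12}-3\epsilon^2&-2\epsilon&-3\epsilon\\[2pt]3\epsilon&1&\frac5{12}-3\epsilon^2\\[2pt]2\epsilon&-\frac5{12}-3\epsilon^2&1\end{bmatrix}.$$

Its rows are orthogonal and have length $\sqrt c=13/12+3\epsilon^2$. Pair the remaining nodes, using this $c$. If $u\to v$ is present, negate the second row and give that edge weight $2/(5/12+3\epsilon^2)$. Then $W_{uu}=W_{vv}=1$.

Give $p\to u$ and $p\to v$ the weights $(\pm5y/12,\,y)$ as before. We get $W_{pp}=13/12-3\epsilon^2-13\epsilon y/4$, which equals one for $y=(1-36\epsilon^2)/(39\epsilon)$. As $\epsilon\downarrow0$, we have $y\to\infty$ and $(B_{pu},B_{pv})=(0,169y/144)+O(\epsilon)$. All other entries of $B$ and $B_0$ stay bounded, so (6) holds again.

In either case, (6) is eventually negative. ∎

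## D Proofs of Theorem 3 and Corollary 2

We relax the problem to a convex feasible set, show that the relaxation is exact, and then use its optimality conditions.

**Step 1: the relaxation.** Let $F(M)=\ell(M)+\lambda\operatorname{tr}M$, with $F=+\infty$ on singular matrices. Then $\mathcal S_\lambda(B)=F(WW^\top)-\lambda d$. Define

$$\mathcal M=\{M:\ M\succeq WW^\top\text{ for some }d\times d\text{ matrix }W\text{ with all }W_{ii}\ge1\},$$

and call such a $W$ a *witness* for $M$. The set $\mathcal M$ is convex by the Schur complement. It is closed because witnesses of a bounded sequence are bounded.

By (2), sublevel sets of $F$ are bounded. Since $\operatorname{tr}M\ge d$ on $\mathcal M$, they also stay away from singular matrices. So $F$ attains its minimum on $\mathcal M$. Let $\hat M\succ0$ be any minimizer, and let $W$ be any witness for it.

Comparing with $M_0\in\mathcal M$ and using (2) gives $\operatorname{tr}\hat M\le m+d\delta^2/(2\lambda)\le3m/2$. Since $m\ge2$,

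$$\mu:=2\lambda\operatorname{tr}\hat M\le3\lambda m\le0.075,\qquad2\mu^2\le0.9\lambda.\tag{7}$$

**Step 2: optimality conditions.** Put

$$a=\frac d{\operatorname{tr}(\hat\Sigma\hat M)},\qquad S=2\nabla F(\hat M)=a\hat\Sigma-\hat M^{-1}+2\lambda I.$$

Then $\operatorname{tr}(S\hat M)=\mu$. As $\mathcal M$ is convex, $\hat M$ minimizes $\operatorname{tr}(SM)$ over $\mathcal M$. This has three consequences.

1. Adding a positive semidefinite matrix preserves $\mathcal M$, so $S\succeq0$.
2. Since $WW^\top\in\mathcal M$ and $WW^\top\preceq\hat M$, we have $\operatorname{tr}(S(\hat M-WW^\top))=0$. Hence $S(\hat M-WW^\top)=0$.
3. Column $w_i$ of $W$ minimizes $w^\top Sw$ subject to $e_i^\top w\ge1$. Hence $SW=D$ for a diagonal matrix $D$ with $D_{ii}\ge0$ and $D_{ii}(W_{ii}-1)=0$.

It follows that $S\hat M=DW^\top$, and that $W^\top SW=W^\top D=DW$ is symmetric and positive semidefinite.

Let $Y=\{i:D_{ii}>0\}$, which is nonempty since $\mu>0$. The rows of $S=DW^\top\hat M^{-1}$ outside $Y$ vanish, and so do those columns. Since $SW=D$ has rank $|Y|$, the block $S_{YY}$ is invertible. Thus the rows of $\hat M-WW^\top$ indexed by $Y$ vanish. The symmetry of $DW$ now gives

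$$W_{ij}=0\quad(i\in Y,\ j\notin Y),\qquad\hat M_{YY}=W_{YY}W_{YY}^\top.\tag{8}$$

The matrix $K=D_{YY}^{1/2}W_{YY}D_{YY}^{-1/2}$ is symmetric and positive semidefinite, with unit diagonal. By Hadamard's inequality,

$$\det\hat M_{YY}=(\det K)^2\le1.\tag{9}$$

**Step 3: a lower bound on $a$.** Let $E=2\lambda\hat M-\hat M^{1/2}S\hat M^{1/2}$. This is a difference of two positive semidefinite matrices of trace $\mu$, so $\|E\|\le\mu$. By the definition of $S$,

$$(a\hat\Sigma)^{-1}=\hat M^{1/2}(I-E)^{-1}\hat M^{1/2}.\tag{10}$$

Let $\Pi$ be the orthogonal projection onto the span of the columns of $\hat M^{1/2}$ indexed by $Y$. This span contains the range of $\hat M^{1/2}S\hat M^{1/2}$. Hence $\operatorname{tr}(\Pi E)=2\lambda\operatorname{tr}(\Pi\hat M)-\mu\le0$. Since $(I-E)^{-1}\preceq I+E+2\mu^2I$, (10) yields

$$\operatorname{tr}\Big((\hat M_{YY})^{-1}\big[(a\hat\Sigma)^{-1}\big]_{YY}\Big)=\operatorname{tr}\big(\Pi(I-E)^{-1}\big)\le|Y|(1+2\mu^2).$$

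On the other hand, $\hat\Sigma^{-1}\succeq M_0/(1+\delta)$. Also $\det(M_0)_{YY}\ge(\det(W_0)_{YY})^2=1$, because an induced subgraph of a DAG is a DAG. By (9) and AM–GM, the left side above is at least $|Y|/(a(1+\delta))$. Therefore

$$a(1-\delta)\ge\frac{1-\delta}{(1+\delta)(1+2\mu^2)}\ge1-2\delta-2\mu^2.\tag{11}$$

**Step 4: the relaxation is exact.** Suppose the complement $Z$ of $Y$ is nonempty. Choose $i\in Z$ that has no proper descendant in $Z$ in the true DAG. By (8), $w_i$ is supported on $Z$. Row $i$ of $W_0^{-1}$ is supported on $i$ and its descendants, so $(W_0^{-1}w_i)_i=W_{ii}\ge1$. Consequently $w_i^\top\hat\Sigma w_i\ge1-\delta$.

Moreover, $w_iw_i^\top\preceq\hat M$ gives $w_i^\top\hat M^{-1}w_i\le1$. Using (7), (11), and $2\delta\le\lambda$,

$$0=w_i^\top Sw_i\ge a(1-\delta)-1+2\lambda\ge2\lambda-2\delta-2\mu^2\ge0.1\lambda,$$

a contradiction.

So $Y$ contains all nodes, $W$ has unit diagonal, and $\hat M=WW^\top$. This shows that $\mathcal S_\lambda$ has a global minimizer. It also shows that, for *every* global minimizer $\hat B$, the matrix $W=I-\hat B$ is a witness for a minimizer $WW^\top$ of the relaxation. All the preceding conclusions apply to this $W$, which we now fix. In particular, $W$ has the same principal minors as the positive definite correlation matrix $K$.

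**Step 5: the error bound.** Let $V=W_0^{-1}W$. By (10),

$$\frac{1-\mu}{a(1+\delta)}I\preceq VV^\top\preceq\frac{1+\mu}{a(1-\delta)}I.$$

The largest eigenvalue of $VV^\top$ is at least one, since $V_{ii}=1$ at a sink. The smallest is at most one, since $\det V=\det K\in(0,1]$. Hence all eigenvalues lie in $[e^{-\eta},e^\eta]$, where

$$\eta=\log\frac{(1+\mu)(1+\delta)}{(1-\mu)(1-\delta)}\le2.1(\mu+\delta)\le7\lambda m,\qquad e^\eta\le1.2.$$

Number the nodes so that $W_0$ is lower triangular, and let the subscript $[k]$ denote a leading $k\times k$ block. Then $W_{[k]}=(W_0)_{[k]}V_{[k]}$. By the inequalities of Fischer and Hadamard,

$$\det V_{[k]}=\det K_{[k]}\ge\det K=\det V\ge e^{-d\eta/2}.$$

Let $C$ be either off-diagonal block of $V$ for the split after index $k$. Then $\|V_{[k]}\|_F^2+\|C\|_F^2\le ke^\eta$. Applying $\log x\le x-1$ to the eigenvalues of $e^{-\eta}V_{[k]}V_{[k]}^\top$ gives

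$$-(d+k)\eta\le e^{-\eta}\|V_{[k]}\|_F^2-k\le-e^{-\eta}\|C\|_F^2.$$

Thus $\|C\|_F^2\le2d\eta e^\eta$. Taking $k=j-1$ and $k=j$, the off-diagonal part of column $j$ of $V$ has norm at most

$$\tau:=\sqrt{4d\eta e^\eta}\le6\sqrt{\lambda dm}.$$

The identity $1=W_{jj}=V_{jj}-\sum_l(B_0)_{jl}V_{lj}$ gives $|V_{jj}-1|\le\|(B_0)_{j\cdot}\|\tau$. Every column of $V-I$ therefore has norm at most $r\tau$. Finally, $B_0-\hat B=W_0(V-I)$, so its entries are at most $r^2\tau$ in magnitude. ∎

**Proof of Corollary 2.** With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix, $n\ge d$, are within $\sqrt d+t$ of $\sqrt n$ [3, Theorem II.13]. Applied to the noise samples, this gives $\delta\le2u+u^2\le3u$. Theorem 3 then applies with $\lambda=6u$, and $6\sqrt6<15$. ∎

## E Proof of Proposition 1

**Proof of part (a).** We use the standard two-point argument. Let $b=n^{-1/4}$, and consider the two DAGs whose only edge is $1\to2$ or $2\to1$, with weight $b$. Their KL divergence per sample is

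$$\tfrac12\big[(1-b^2)^2+b^2+(1+b^2)-2\big]=b^4/2.$$

By Pinsker's inequality, the distributions of the $n$ samples are within total variation distance $1/2$. The two weighted matrices are at distance $b$ in the max norm. Under one of them, the error is therefore at least $b/2$ with probability at least $1/4$. ∎

**Proof of part (b).** Such degeneracies are studied for unequal variances in [5]. Let $P$ be the orthogonal projection onto $\ker\hat\Sigma$, and let $\Lambda$ be its diagonal part. Almost surely, $P$ has rank $d-n$ and $\Lambda\succ0$.

The matrix $W_\epsilon=(1-\epsilon)P\Lambda^{-1}+\epsilon I$ has unit diagonal and stays bounded as $\epsilon\downarrow0$. It satisfies $\operatorname{tr}(W_\epsilon^\top\hat\Sigma W_\epsilon)=\epsilon^2\operatorname{tr}\hat\Sigma$. Since $P\Lambda^{-1}$ is similar to a positive semidefinite matrix of rank $d-n$, the determinant of $W_\epsilon$ has exact order $\epsilon^n$. The score is thus $(d-n)\log\epsilon+O(1)\to-\infty$. ∎

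## F Proof of Theorem 4

Let $d=2k$ with $k\ge3$. We first rotate a chain by angles that are squared at each step toward the sink. We then add $k$ sources to make the two multisets of weights agree.

**The rotation.** Put $y_i=4^{-2^{k-1-i}}$ for $1\le i\le k-1$, and $y_0=y_k=0$. Thus $y_{k-1}=1/4$, and $y_{i-1}=y_i^2$ for $2\le i\le k-1$. Let $A$ be the $k\times k$ matrix whose only nonzero entries are $A_{i+1,i}=-A_{i,i+1}=y_i$. Then $\|A\|\le5/16$, and $U=e^A$ is orthogonal. With $J=\operatorname{diag}((-1)^i)$, we have $JAJ=-A$, so $JUJ=U^\top$. Also,

$$0\le1-U_{ii}=\tfrac12\|(U-I)e_i\|^2\le\tfrac12\|Ae_i\|^2=\tfrac12(y_{i-1}^2+y_i^2).\tag{12}$$

Deleting the two entries $\pm y_i$ from $A$ leaves a block diagonal matrix $A'$. Telescoping gives $\|A^l-A'^l\|\le l\,y_i(5/16)^{l-1}$. Only odd powers of $A$ contribute to $U_{i+1,i}$, and only even powers contribute to $U_{k-2,k}$. Hence

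$$|U_{i+1,i}-y_i|\le y_i\big(\cosh\tfrac5{16}-1\big)\le0.05\,y_i,\qquad|U_{k-2,k}|\le y_{k-2}\sinh\tfrac5{16}\le0.02.\tag{13}$$

**The chain.** For $2\le i\le k$, let $b_i=(1-U_{ii})/U_{i,i-1}$. By (12) and (13), $0\le b_i\le0.6$ and $b_k\le0.14$. Define

$$T=I-\sum_{i=2}^kb_ie_ie_{i-1}^\top,\qquad\epsilon=1-U_{11},\qquad C=TU+\epsilon e_1e_1^\top.$$

Since $U_{i-1,i}=-U_{i,i-1}$, both $T$ and $C$ have unit diagonal. By (12), $\epsilon\le y_1^2/2=2^{-2^k}/2$.

**The two graphs.** Set

$$W_0=\begin{bmatrix}T&0\\CJ&I\end{bmatrix},\qquad W=\begin{bmatrix}C&0\\TJ&I\end{bmatrix}.$$

The matrix $W_0$ is unit lower triangular, so $B_0$ is a DAG. We have $\|T\|\le1.6$, $\|T^{-1}\|\le2.5$, and $\|C\|\le1.61$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, which gives $\|W_0\|,\|W_0^{-1}\|\le5$.

**Proof of part (a).** Up to signs, $W$ is obtained from $W_0$ by exchanging two blocks, and both matrices have unit diagonal.

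**Proof of part (b).** By (13),

$$|C_{k-1,k}|\ge0.2375-0.6\cdot0.02>0.2,\qquad|C_{k,k-1}|\ge0.2375-0.14>0.09.$$

Thus $B$ has a two-cycle, while $(B_0)_{k-1,k}=0$. Moreover,

$$h(B)\ge\tfrac12\operatorname{tr}\big((B\circ B)^2\big)\ge(0.2\cdot0.09)^2>3\cdot10^{-4}.$$

**Proof of part (c).** Let $Q=\operatorname{diag}(U,I)$. Since $CJU=CU^\top J=TJ+\epsilon e_1e_1^\top U^\top J$, we have $\|W-W_0Q\|_F^2=2\epsilon^2$. So $V=W_0^{-1}W$ satisfies $\|V-Q\|_F^2\le50\epsilon^2$.

Let $s_i$ be the singular values of $V$. As $Q$ is orthogonal, $\sum_i(s_i-1)^2\le50\epsilon^2$, and in particular $s_i\ge1/2$. The population likelihood difference is

$$\mathcal L(B;\Sigma)-\mathcal L(B_0;\Sigma)=\frac d2\log\Big(\frac1d\sum_is_i^2\Big)-\sum_i\log s_i,$$

which is nonnegative by AM–GM. By $\log x\le x-1$, it is at most

$$\mathrm{KL}(P_{B_0}\|P_B)=\frac12\sum_i(s_i^2-1-\log s_i^2)\le\frac32\sum_i(s_i-1)^2\le75\epsilon^2\le2^{-2^k}.$$

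The last inequality uses $2^{2^k}\ge256$. ∎
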